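\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}

\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{remark}{Remark}
\newtheorem{assumption}{Assumption}
\tcolorboxenvironment{assumption}{colback=gray!5!white,colframe=gray!75!black}

\title{Limits on the Efficiency of Minimum Kernel Stein Discrepancy Estimators on Compact Manifolds}
\author{Claude}
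\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum kernel Stein discrepancy estimator (MKSDE) on a Riemannian manifold is specified by a kernel and a list of vector fields. For exponential families it has a closed form that avoids the normalizing constant. We ask how close it can come to maximum likelihood when the kernel and the fields are chosen freely, but before the data are seen. We prove that, for every smooth minimal exponential family on a compact connected manifold without boundary, every everywhere nondegenerate choice is asymptotically inefficient at almost every parameter. For one-parameter families, efficiency can be approached on a finite set of parameters if and only if the Loewner matrix of the mean map on that set is positive semi-definite. This gives a loss on every interval that is uniform over all choices. For the von Mises--Fisher family we bound the worst-case efficiency explicitly, and the bound is sharp to leading order at low concentration. On the circle it is below $82.5\%$. For the Fisher--Bingham family on $\mathbb{S}^{N-1}$ we consider the axial linear coefficient at Watson distributions of concentration in $[0,\rho]$. Among choices invariant under coordinate reflections, the best worst-case efficiency is $(1+o(1))(N-1)/(8\rho^2)$ as $\rho\to\infty$.
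\end{abstract}

\section{Introduction}

The standard models for directions, frames and subspaces are exponential families on compact manifolds. Their normalizing constants are special functions, which makes the maximum likelihood estimator (MLE) costly. Qu and Vemuri \cite{QV} constructed a kernel Stein discrepancy (KSD) on complete Riemannian manifolds and derived its minimizer in closed form for exponential families on homogeneous spaces. In their experiments on a Stiefel manifold, this estimator compares favorably with classical approximations to the MLE.

Their construction leaves a great deal of freedom. Any sufficiently smooth kernel and any number of vector fields may be used, and both may be tailored to the model. One may therefore hope that a good choice matches the \emph{exact} MLE. In this paper we show that this is impossible, and we measure the loss for the main directional families.

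\subsection{Context}

\subsubsection{MKSDE on manifolds}

Let $p_\theta$ be a family of densities on a manifold $M$. For a vector field $W$, write $\T_\theta W=p_\theta^{-1}\Div(p_\theta W)$.

\begin{tcolorbox}[colback=gray!5!white,colframe=gray!75!black,title=Design]
A \emph{design} consists of a positive semi-definite kernel $\kappa\in C^{(1,1)}(M)$ and finitely many smooth vector fields $D^1,\dots,D^m$. It may depend on the family in any way. It does not depend on $\theta$, on the sample, or on the sample size.
\end{tcolorbox}

Let $\Hs_\kappa$ be the reproducing kernel Hilbert space of $\kappa$. For $f\in\Hs:=\Hs_\kappa^m$, put $W_f=\sum_l f_lD^l$. The Stein operator of \cite{QV} is $f\mapsto\T_\theta W_f$. Given a sample $x_1,\dots,x_n$, the MKSDE $\hat\theta_n$ minimizes
\begin{equation}\label{Vn}
V_n(\theta)=\sup_{\|f\|_{\Hs}\le1}\Big(\frac1n\sum_{i=1}^n\T_\theta W_f(x_i)\Big)^2,
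\end{equation}
or the corresponding $U$-statistic. Our results hold for both versions.

\subsubsection{Existing results on efficiency}

In \cite{Barp}, Barp et al.\ introduced the MKSDE on $\R^d$, proved its asymptotic normality and gave its closed form for exponential families. The theory was carried to Lie groups in \cite{QFV} and to Riemannian manifolds in \cite{QV}. These works give the asymptotic covariance of a given design.

In \cite{MKL}, Mardia et al.\ studied score matching on compact manifolds and computed its efficiency for the von Mises concentration, which falls to about $78\%$. In \cite{FGS}, Fischer et al.\ obtained the corresponding variance on all spheres for a Stein moment estimator.

In \cite{KHR}, Koehler et al.\ showed that score matching can be very inefficient when the target has a sparse cut. Wenliang and Kanagawa \cite{WK} observed that score-based methods, including KSD, are insensitive to the weights of well separated modes. These works suggest where to look for a large loss, but they do not bound the performance of a kernel optimized for the model.

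In \cite{NY1,NY2}, Nagai and Yano characterized efficiency at a given parameter, first for score matching and then for a class of estimators built from Stein operators. The criterion is that the estimating functions span the same space as the Fisher scores. This is the closest work to ours. We take such a pointwise criterion as the starting point and ask whether one design can meet it at many parameters at once.

Finally, two-step Stein estimators choose their test functions or weights from a pilot estimate \cite{Ebner,KW}, and can be efficient \cite{Ebner}. They are not MKSDEs of a fixed design, and our bounds do not apply to them.

\subsection{Our work and contributions}

Throughout, the manifold is compact, connected and without boundary, the exponential family is smooth and minimal, and the data are i.i.d.\ from a member of the family. Designs are nondegenerate at the parameters considered (Def.~\ref{def-nondeg}). \emph{All proofs are in appendix \ref{proofs}.}

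\begin{itemize}
\item \emph{No design is efficient:} In Thm.~\ref{never} we show that a design that is nondegenerate at all parameters is efficient only on a null set of parameters. This holds for every family, with any number of parameters. The obstruction is that the normalizing constant has complex zeros.

\item \emph{An exact criterion for one parameter:} In Thm.~\ref{loewner} we show that efficiency can be approached on a finite set exactly when a Loewner matrix is positive semi-definite. Consequently every interval carries a loss that is uniform over designs.

\item \emph{Explicit bounds:} In Thm.~\ref{vmf} we bound the worst-case efficiency of every design for the von Mises--Fisher concentration. In Thm.~\ref{stiefel} we obtain the same bound at each rank-one matrix Fisher parameter, for invariant designs. This covers the estimation experiments of \cite{QV}. In Thm.~\ref{fb} we show that the loss is unbounded for the Fisher--Bingham family, with the sharp constant along Watson distributions, for designs invariant under coordinate reflections.
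\end{itemize}

\section{Mathematical Background}

\paragraph{Notation} We write $\Omega$ for the volume measure, $P(h)$ for the integral of $h$ against $P$, and $Wh$ for the derivative of $h$ along a vector field $W$. The standard basis vectors are $e_1,e_2,\dots$, and the dot product is extended bilinearly to complex vectors. The family is
\[
p_\theta=\frac{e^{\theta\cdot\zeta+\eta}}{Z(\theta)},\qquad Z(\theta)=\int_M e^{\theta\cdot\zeta+\eta}\,d\Omega,\qquad\theta\in\R^s.
\]
Its members are denoted by $P_\theta$, its mean map by $\mu_\theta=P_\theta(\zeta)$, and its Fisher information by $I_\theta=\operatorname{Cov}_\theta(\zeta)$. The MLE has asymptotic covariance $I_\theta^{-1}$.

We use three classical theorems. The first collects the divergence theorem and the solvability of the Poisson equation \cite[Ch.~4]{Aubin}.

\begin{theorem}\label{divthm}
Let $M$ be compact, connected and without boundary. For $C^1$ functions $h$ and $C^1$ vector fields $W$,
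\begin{equation}\label{ibp}
P_\theta(h\,\T_\theta W)=-P_\theta(Wh).
\end{equation}
Every smooth function with zero $\Omega$-integral is the divergence of a smooth vector field.
\end{theorem}

The second lets us write the Stein operator as an inner product; see \cite[\S4.3]{SC} and \cite[Thm.~2.4]{QV}.

\begin{theorem}\label{rkhs}
If $\kappa\in C^{(1,1)}(M)$, then $\Hs_\kappa\subset C^1(M)$. For a smooth vector field $D$, the functionals $h\mapsto h(x)$ and $h\mapsto Dh(x)$ are represented by elements of $\Hs_\kappa$ that depend continuously on $x$.
\end{theorem}

The third comes from the theory of operator monotone functions \cite{Loewner,Simon}. The \emph{Loewner matrix} of a real $C^1$ function $h$ on distinct points $t_1,\dots,t_k$ has entries $(h(t_i)-h(t_j))/(t_i-t_j)$ off the diagonal and $h'(t_i)$ on it.

\begin{theorem}[Loewner]\label{loewner-classical}
If the Loewner matrix of $h$ is positive semi-definite on every finite subset of an open interval $J$, then $h$ extends holomorphically to $(\C\setminus\R)\cup J$.
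\end{theorem}

\section{Efficiency of MKSDE on Compact Manifolds}

The following assumptions stand for the rest of the paper.

\begin{assumption}
The Riemannian manifold $M$ is compact, connected and without boundary.
\end{assumption}

\begin{assumption}
The functions $\zeta:M\to\R^s$ and $\eta:M\to\R$ are smooth, $s\ge1$, and $1,\zeta_1,\dots,\zeta_s$ are linearly independent.
\end{assumption}

\subsection{Asymptotic covariance}

By Thm.~\ref{rkhs}, there are vectors $\xi(x)\in\Hs$ and linear maps $R(x):\R^s\to\Hs$, both continuous in $x$, such that
\[
\langle f,R(x)u\rangle=W_f(u\cdot\zeta)(x),\qquad \T_\theta W_f(x)=\langle f,\xi(x)+R(x)\theta\rangle .
\]
Put $E_\theta=P_\theta(R)$ and $\Gamma_\theta=E_\theta^*E_\theta$. Stein's identity, which is \eqref{ibp} with $h=1$, becomes
\begin{equation}\label{stein}
P_\theta(\xi)+E_\theta\theta=0.
\end{equation}

\begin{definition}\label{def-nondeg}
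A design is \emph{nondegenerate} at $\theta$ if $\Gamma_\theta$ is invertible.
\end{definition}

This is condition (A5) in the central limit theorem of \cite{QV}. It holds at every $\theta$ if $\Hs_\kappa$ is dense in $C(M)$ and the $D^l$ span each tangent space. Indeed, $E_\theta u=0$ then gives $D^l(u\cdot\zeta)=0$ for all $l$, so $u\cdot\zeta$ is constant and $u=0$.

The next theorem restates the known limit law \cite{Barp,QV} in the form we need.

\begin{theorem}\label{clt}
Let the design be nondegenerate at $\theta$, and let the sample be i.i.d.\ from $P_\theta$. Then $\sqrt n(\hat\theta_n-\theta)$ converges in law to $\mathcal N(0,\Sigma_\theta)$, where
\[
\Sigma_\theta=P_\theta(\phi_\theta\phi_\theta^\top),\qquad \phi_\theta=-\Gamma_\theta^{-1}E_\theta^*(\xi+R\theta).
\]
Moreover $\phi_\theta=I_\theta^{-1}(\zeta-\mu_\theta)+r_\theta$, where the components of $r_\theta$ are orthogonal to $1,\zeta_1,\dots,\zeta_s$ in $L^2(P_\theta)$. In particular $\Sigma_\theta=I_\theta^{-1}+P_\theta(r_\theta r_\theta^\top)$.
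\end{theorem}

\begin{definition}
For $c\neq0$, the \emph{efficiency} for estimating $c\cdot\theta$ is
\[
\eff(\theta;c)=\frac{c^\top I_\theta^{-1}c}{c^\top\Sigma_\theta c}\in(0,1].
\]
Put $\eff(\theta)=\min_c\eff(\theta;c)$. The design is \emph{efficient} at $\theta$ if $\eff(\theta)=1$.
\end{definition}

\subsection{A two-point inequality}

The influence functions $\phi_\theta$ at different parameters come from a single inner product, and this ties them together. Define
\[
\nu(\theta,\theta')=P_{\theta'}(\phi_\theta),\qquad
\chi(\theta,\theta')=\frac{Z(2\theta'-\theta)Z(\theta)}{Z(\theta')^2}-1-(\mu_{\theta'}-\mu_\theta)^\top I_\theta^{-1}(\mu_{\theta'}-\mu_\theta).
\]
The number $\chi$ does not involve the design. It is the squared distance in $L^2(P_\theta)$ from $p_{\theta'}/p_\theta$ to the span of $1,\zeta_1,\dots,\zeta_s$.

\begin{theorem}\label{twopoint}
Let the design be nondegenerate at $\theta$. For all $\theta',c\in\R^s$, the vector $\nu=\nu(\theta,\theta')$ satisfies
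\begin{gather}
\nu=\Gamma_\theta^{-1}E_\theta^*E_{\theta'}(\theta'-\theta),\qquad \|E_\theta\nu\|\le\|E_{\theta'}(\theta'-\theta)\|,\label{contract}\\
\big(c\cdot\nu-c^\top I_\theta^{-1}(\mu_{\theta'}-\mu_\theta)\big)^2\le\chi(\theta,\theta')\;c^\top(\Sigma_\theta-I_\theta^{-1})c.\label{hcr}
\end{gather}
\end{theorem}

Inequality \eqref{hcr} is a Cauchy--Schwarz step of Chapman--Robbins type \cite{CR}. It says that for a nearly efficient design, $\nu$ is close to the Fisher scoring step from $\theta$ towards $\theta'$. Inequality \eqref{contract} says that $\nu$ cannot overshoot, in the norms supplied by the design. Our explicit bounds come from situations where these two demands conflict.

\subsection{No design is efficient}

\begin{theorem}\label{never}
Let the design be nondegenerate at every $\theta\in\R^s$. Then $\{\theta:\eff(\theta)=1\}$ is the zero set of a real-analytic function that does not vanish identically. In particular it is closed and has Lebesgue measure zero.
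\end{theorem}

The proof continues the efficiency identity to complex $\theta$. Positivity of the kernel then forces a gradient flow of $\log|Z|$ to carry every point of $\{Z\ne0\}\subset\C^s$ into a thin tube around $\R^s$. A loop around a zero of $Z$ cannot be moved in this way.

\begin{example}[Compactness is needed]
Take $M=\R$, $p_\theta\propto e^{\theta x-x^2/2}$, $\kappa\equiv1$ and $D^1=\partial/\partial x$. Then $V_n(\theta)=(\theta-\bar x)^2$, so the MKSDE is the MLE. Here $Z(\theta)\propto e^{\theta^2/2}$ has no complex zeros.
\end{example}

\subsection{One-parameter families}

Thm.~\ref{never} leaves room for a sequence of designs whose efficiencies tend to one. For $s=1$ we can say exactly when such a sequence exists on a finite set. For $S\subset\R$, let
\[
\eff^*(S)=\sup\ \inf_{\theta\in S}\eff(\theta),
\]
where the supremum is over all designs that are nondegenerate on $S$.

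\begin{theorem}\label{loewner}
Let $s=1$. For finite $S\subset\R$, let $L_S$ be the Loewner matrix of $\theta\mapsto\mu_\theta$ on $S$.
\begin{enumerate}
\item $\eff^*(S)=1$ if and only if $L_S$ is positive semi-definite.
\item If $L_S$ is positive definite, some design is efficient at every point of $S$.
\item $\eff^*(J)<1$ for every non-empty open interval $J$.
\end{enumerate}
\end{theorem}

By part 2, a design can be efficient at any single prescribed parameter. A bound that holds for all designs must therefore be a worst-case bound over several parameters.

\begin{remark}
For general families with $s\ge2$ we do not prove a loss that is uniform over designs. The next section gives such losses for particular families.
\end{remark}

\section{Explicit Bounds on Homogeneous Spaces}

A design is \emph{invariant} under an isometry $g$ if the tensor $\mathbf K(x,y)=\kappa(x,y)\sum_lD^l_x\otimes D^l_y$ satisfies
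\[
(dg_x\otimes dg_y)\mathbf K(x,y)=\mathbf K(gx,gy).
\]
On the Stiefel manifold $\mathcal V_r(N)$, including $\mathcal V_1(N)=\mathbb S^{N-1}$, the explicit designs of \cite{QV} combine a radial kernel with the Killing fields
\[
K^{ij}_X=2^{-1/2}(e_ie_j^\top-e_je_i^\top)X,\qquad i<j.
\]
These designs are invariant under $X\mapsto O_1XO_2$ for all orthogonal $O_1,O_2$, because such a map preserves the kernel and acts on the list $(K^{ij})$ by an orthogonal matrix. We write $\mathcal G_\tau$ for the design with these fields and the Gaussian kernel $\exp(\tau\tr X^\top Y)$, $\tau>0$. It is nondegenerate at every parameter.

\subsection{The von Mises--Fisher family on \texorpdfstring{$\mathbb S^{N-1}$}{the sphere}}

Let $N\ge2$ and $p_\theta\propto e^{\theta\cdot x}$, $\theta\in\R^N$. Let $z(t)$ be the mean of $e^{tx_1}$ under the uniform distribution, and put $A=A(t)=z'(t)/z(t)$. For $t>0$ define
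\begin{equation}\label{bounds}
\overline e_N(t)=\left(1+\frac{4(A-tA')^2}{A'\,\big(z(3t)/z(t)-1\big)-4A^2}\right)^{-1},\qquad
\underline e_N(t)=\frac{(N-1)A^2}{tA'\,\big(2t-(N+1)A\big)}.
\end{equation}
By the delta method, $\eff(\theta;\theta)$ is the efficiency for the concentration $|\theta|$.

\begin{theorem}\label{vmf}
Let $t>0$.
\begin{enumerate}
\item Every design that is nondegenerate on $\{|\theta|=t\}$ satisfies
\[
\min_{|\theta|=t}\eff(\theta;\theta)\le\overline e_N(t)<1.
\]
\item For the design $\mathcal G_\tau$ and $|\theta|=t$, we have $\eff(\theta;\theta)\to\underline e_N(t)$ as $\tau\to0$.
\item As $t\to0$, both $\overline e_N(t)$ and $\underline e_N(t)$ equal $1-\dfrac{2t^2}{N(N-1)(N+2)}+O(t^4)$.
\end{enumerate}
\end{theorem}

Part 1 assumes no symmetry of the design. The value $\underline e_N(t)$ is the efficiency of the estimator in \cite[Thm.~3.1]{FGS}, and for $N=2$ it is that of score matching \cite{MKL}. Thus at low concentration, no design improves on the leading-order loss of these simple estimators in all directions at once.

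\subsection{The matrix Fisher family on \texorpdfstring{$\mathcal V_r(N)$}{the Stiefel manifold}}

Let $1\le r<N$ and $p_F\propto\exp(\tr F^\top X)$, $F\in\R^{N\times r}$.

\begin{theorem}\label{stiefel}
Let $F$ have rank one and Frobenius norm $t$. Every design that is nondegenerate at $F$ and invariant under all maps $X\mapsto O_1XO_2$, with $O_1,O_2$ orthogonal, satisfies $\eff(F;F)\le\overline e_N(t)$.
\end{theorem}

\subsection{The Fisher--Bingham family on \texorpdfstring{$\mathbb S^{N-1}$}{the sphere}}

Let $N\ge2$ and $p_\theta\propto\exp(F\cdot x+x^\top Bx)$, where $\theta=(F,B)$ and $B$ is symmetric with zero trace. We use the Frobenius inner product and $\zeta(x)=(x,\,xx^\top-\Id/N)$. Put
\[
\theta_\lambda=\big(0,\ \lambda(e_1e_1^\top-\Id/N)\big),\qquad c=(e_1,0).
\]
Then $P_{\theta_\lambda}$ is the Watson distribution with density proportional to $e^{\lambda x_1^2}$, and $c\cdot\theta=F_1$ controls the relative weight of its two modes. We call a design \emph{reflection-invariant} if it is invariant under each of the $N$ coordinate reflections.

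\begin{theorem}\label{fb}
\leavevmode
\begin{enumerate}
\item For every $\varepsilon>0$ there are $H,\lambda_0>0$, depending only on $N$ and $\varepsilon$, with the following property. If $\lambda\ge\lambda_0$, every reflection-invariant design that is nondegenerate at $\theta_\lambda,\theta_{\lambda+H},\theta_{\lambda+2H}$ satisfies
\[
\min_{j=0,1,2}\eff(\theta_{\lambda+jH};c)\le(1+\varepsilon)\frac{N-1}{8\lambda^2}.
\]
\item As $\rho\to\infty$,
\[
\sup\ \min_{0\le\lambda\le\rho}\eff(\theta_\lambda;c)=(1+o(1))\frac{N-1}{8\rho^2},
\]
where the supremum is over reflection-invariant designs that are nondegenerate at these parameters. The same holds with the supremum restricted to the designs $\mathcal G_\tau$.
\item Let $\lambda\ge1$ be known, and consider the one-parameter family $p_\theta\propto\exp(\theta x_1+\lambda x_1^2)$. Then, with no invariance assumption, $\eff^*(\{-1,1\})\le C_N\lambda^{-2}$, where $C_N$ depends only on $N$.
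\end{enumerate}
\end{theorem}

\section{Numerical Values}

Table~\ref{tab} evaluates \eqref{bounds}, with upper bounds rounded up and lower bounds rounded down. By Thm.~\ref{vmf}, the best worst-case efficiency on $\{|\theta|=t\}$ lies between the two rows.

\begin{table}[ht]
\centering
\caption{Bounds on the efficiency for the von Mises--Fisher concentration}\label{tab}
\begin{tabular}{l|ccc|ccc}
\hline
 & \multicolumn{3}{c|}{$N=2$} & \multicolumn{3}{c}{$N=3$}\\
$t$ & $1$ & $1.5$ & $2$ & $1$ & $\sqrt3$ & $\sqrt6$\\
\hline
$\overline e_N(t)$ (every design) & 0.864 & 0.825 & 0.834 & 0.955 & 0.930 & 0.939\\
$\underline e_N(t)$ ($\mathcal G_\tau$ as $\tau\to0$) & 0.850 & 0.791 & 0.777 & 0.949 & 0.905 & 0.891\\
\hline
\end{tabular}
\end{table}

All six true parameters in the estimation experiment of \cite[\S6.1]{QV} on $\mathcal V_2(3)$ have rank one, so Thm.~\ref{stiefel} applies to them. The two of intermediate size have $t=\sqrt3$ and $t=\sqrt6$. At these parameters, no radial kernel used with the Killing fields has efficiency above $0.930$ and $0.939$ respectively. This is consistent with that experiment, whose benchmarks are approximations to the MLE.

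\appendix
\section{Proofs of Theorems}\label{proofs}

\subsection{Proof of theorems \ref{clt} and \ref{twopoint}}

\begin{proof}
Let bars denote sample means. By \eqref{Vn}, $V_n(\vartheta)=\|\bar\xi+\bar R\vartheta\|^2$. Since $\bar R\to E_\theta$ almost surely, for large $n$ the minimizer is unique and
\[
\hat\theta_n-\theta=-(\bar R^*\bar R)^{-1}\bar R^*(\bar\xi+\bar R\theta).
\]
By \eqref{stein}, $\bar\xi+\bar R\theta$ is a mean of bounded centered vectors, so its norm is $O_p(n^{-1/2})$. Hence $\hat\theta_n-\theta=\overline{\phi_\theta}+o_p(n^{-1/2})$, which gives the limit law. The coefficients of the $U$-statistic, as a quadratic in $\vartheta$, differ from those of $V_n$ by $O(1/n)$, so its minimizer has the same expansion.

Applying \eqref{stein} at $\theta'$ gives $P_{\theta'}(\xi+R\theta)=-E_{\theta'}(\theta'-\theta)$, and hence the formula for $\nu$ in \eqref{contract}. The inequality there holds because $E_\theta\Gamma_\theta^{-1}E_\theta^*$ is an orthogonal projection.

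Differentiating the formula for $\nu$ in $\theta'$ at $\theta'=\theta$ gives
\begin{equation}\label{unit}
P_\theta\big(\phi_\theta(\zeta-\mu_\theta)^\top\big)=\Id .
\end{equation}
Together with $P_\theta(\phi_\theta)=0$, this proves the decomposition of $\phi_\theta$. Finally, the left side of \eqref{hcr} is the square of $P_{\theta'}(c\cdot r_\theta)=P_\theta\big((c\cdot r_\theta)\,p_{\theta'}/p_\theta\big)$. We may subtract from $p_{\theta'}/p_\theta$ its projection on the span of $1,\zeta_1,\dots,\zeta_s$. The Cauchy--Schwarz inequality then gives \eqref{hcr}.
\end{proof}

\subsection{Proof of theorem \ref{never}}

Since $\zeta$ is bounded, $Z$ extends to an entire function on $\C^s$.

\begin{lemma}\label{zero}
The function $w\mapsto Z(we_1)$ has a zero in $\C\setminus\R$.
\end{lemma}

\begin{proof}
It is entire of exponential type and positive on $\R$. If it had no zero, Hadamard's factorization theorem would give $Z(we_1)=e^{a+bw}$. Then $\zeta_1$ would have variance zero under $P_0$, contradicting Assumption 2.
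\end{proof}

\begin{proof}[Proof of Thm.~\ref{never}]
The function $\theta\mapsto\tr(\Sigma_\theta-I_\theta^{-1})=P_\theta(|r_\theta|^2)$ is real-analytic on $\R^s$, and it vanishes exactly where $\eff(\theta)=1$. Suppose that it vanishes identically. Since $r_\theta$ is continuous on $M$,
\begin{equation}\label{effid}
-E_\theta^*\big(\xi(x)+R(x)\theta\big)=\Gamma_\theta I_\theta^{-1}\big(\zeta(x)-\mu_\theta\big)\qquad\text{for all }x\in M,\ \theta\in\R^s.
\end{equation}

\emph{Step 1: complex parameters.} The open set $\mathcal U=\{\theta\in\C^s:Z(\theta)\ne0\}$ is connected, contains $\R^s$ and is stable under conjugation. For $\theta\in\mathcal U$, the formula for $p_\theta$ defines a complex measure $P_\theta$ of total mass one. Thus $\mu_\theta=\nabla Z(\theta)/Z(\theta)$ and $E_\theta=P_\theta(R)$ are holomorphic on $\mathcal U$, where $E_\theta$ now maps into the complexification of $\Hs$. Let $(\cdot,\cdot)$ be the bilinear extension of the inner product, so that $\|f\|^2=(f,\bar f)$. A holomorphic identity that holds on $\R^s$ holds on $\mathcal U$. In particular \eqref{stein} holds on $\mathcal U$.

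For $u\in\R^s$ and $\theta\in\mathcal U$, put
\[
\psi_{\theta,u}(x)=-\big(E_\theta u,\ \xi(x)+R(x)\theta\big).
\]
Choose $y_0,\dots,y_s\in M$ whose images under $\zeta$ are affinely independent. Define $a_{\theta,u}\in\C^s$ by the linear equations
\[
a_{\theta,u}\cdot\big(\zeta(y_j)-\zeta(y_0)\big)=\psi_{\theta,u}(y_j)-\psi_{\theta,u}(y_0),\qquad 1\le j\le s.
\]
Then $a_{\theta,u}$ is holomorphic in $\theta$. Since $\xi$ and $R$ are bounded, there is a constant $C$, independent of $\theta$ and $u$, such that
\begin{equation}\label{abound}
|a_{\theta,u}|\le C(1+|\theta|)\,\|E_\theta u\| .
\end{equation}
For real $\theta$, \eqref{effid} gives $a_{\theta,u}=I_\theta^{-1}\Gamma_\theta u$ and $\psi_{\theta,u}=a_{\theta,u}\cdot(\zeta-\mu_\theta)$. The second identity extends to $\mathcal U$. Integrating it against $P_{\theta'}$ and using \eqref{stein}, we obtain
\begin{equation}\label{pair}
\big(E_\theta u,\ E_{\theta'}(\theta'-\theta)\big)=a_{\theta,u}\cdot(\mu_{\theta'}-\mu_\theta)\qquad\text{for all }\theta,\theta'\in\mathcal U .
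\end{equation}

\emph{Step 2: a lower bound on $\im\mu_\theta$.} Put $\delta=1/\max_M|\zeta|$ and fix $\alpha\in\R^s$. We claim that there is $c_\alpha>0$ such that
\begin{equation}\label{cerami}
(1+|\beta|)\,|\im\mu_{\alpha+i\beta}|\ge c_\alpha\qquad\text{whenever }\beta\in\R^s,\ |\beta|\ge\delta,\ \alpha+i\beta\in\mathcal U.
\end{equation}
Let $\theta=\alpha+i\beta$ be such a point. Take $\theta'=\bar\theta$ and $u=\beta$ in \eqref{pair}. We have $E_{\bar\theta}\beta=\overline{E_\theta\beta}$ and $\mu_{\bar\theta}=\overline{\mu_\theta}$, so dividing by $-2i$ gives $\|E_\theta\beta\|^2=a_{\theta,\beta}\cdot\im\mu_\theta$. By \eqref{abound},
\begin{equation}\label{upper}
\|E_\theta\beta\|\le C(1+|\theta|)\,|\im\mu_\theta| .
\end{equation}

Next let $b\in\{0,1/|\beta|\}$, and let $\vartheta=\alpha+b\beta$, a real point within distance one of $\alpha$. Applying \eqref{pair} to the pair $(\vartheta,\theta)$ gives
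\[
u^\top\Gamma_\vartheta I_\vartheta^{-1}(\mu_\theta-\mu_\vartheta)=(i-b)\,(E_\vartheta u,E_\theta\beta)\qquad\text{for all }u\in\R^s.
\]
On the closed unit ball around $\alpha$, both $E_\vartheta$ and $I_\vartheta\Gamma_\vartheta^{-1}$ are bounded, and $b\le1/\delta$. Hence $|\mu_\theta-\mu_\vartheta|\le C_\alpha\|E_\theta\beta\|$ for both values of $b$. With $v=\beta/|\beta|$, it follows that
\[
2C_\alpha\|E_\theta\beta\|\ge|\mu_{\alpha+v}-\mu_\alpha|\ge\int_0^1v^\top I_{\alpha+qv}\,v\,dq .
\]
The right side is bounded below by a positive number that depends only on $\alpha$. Together with \eqref{upper}, this proves \eqref{cerami}.

\emph{Step 3: a flow into a tube.} We use a deformation argument of the kind associated with Cerami's condition \cite{Cerami}. On $\mathcal U$, consider the flow $\Phi_t$ that fixes $\alpha$ and moves $\beta$ by
\[
\dot\beta=\nabla_\beta\log|Z(\alpha+i\beta)|=-\im\mu_{\alpha+i\beta}.
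\]
Along a trajectory $|Z|$ is non-decreasing, and $|\dot\beta|\le\max_M|\zeta|\cdot Z(\alpha)/|Z(\alpha+i\beta)|$. So the speed is bounded, the trajectory stays in $\mathcal U$, and $\Phi_t$ is defined for all $t\ge0$.

Let $\mathcal O=\{\alpha+i\beta:|\beta|<\delta\}$. On $\mathcal O$ we have $|\beta\cdot\zeta|<1$, hence $\operatorname{Re}Z>0$. Put $Y=\beta\cdot(\zeta(x)-\zeta(y))$, so that $|Y|<2$ on $\mathcal O$. Since $|Z(\alpha+i\beta)|^2=Z(\alpha)^2(P_\alpha\times P_\alpha)(\cos Y)$, we have
\[
\beta\cdot\nabla_\beta|Z(\alpha+i\beta)|^2=-Z(\alpha)^2\,(P_\alpha\times P_\alpha)(Y\sin Y)\le0\qquad\text{on }\mathcal O.
\]
Thus a trajectory that enters $\mathcal O$ remains there.

Every trajectory does enter $\mathcal O$. Otherwise \eqref{cerami} holds along it for all time, and
\[
\frac{d}{dt}\log|Z|=|\dot\beta|^2\ge c_\alpha\frac{|\dot\beta|}{1+|\beta|}.
\]
Since $|Z|\le Z(\alpha)$, integration shows that $\log(1+|\beta|)$ stays bounded. By \eqref{cerami}, $|\dot\beta|$ is then bounded away from zero, so $\log|Z|\to\infty$. This is impossible.

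\emph{Step 4: a winding number.} By Lemma~\ref{zero}, a small circle around a zero of $w\mapsto Z(we_1)$ gives a loop $\gamma$ in $\mathcal U$ such that $Z\circ\gamma$ has positive winding number about $0$. The loops $\Phi_t\circ\gamma$ stay in $\mathcal U$, so $Z\circ\Phi_t\circ\gamma$ has the same winding number. The open sets $\Phi_t^{-1}(\mathcal O)$ increase with $t$ and cover $\mathcal U$. By compactness, $\Phi_t\circ\gamma$ lies in $\mathcal O$ for large $t$. There $\operatorname{Re}Z>0$, so the winding number is zero. This contradiction completes the proof.
\end{proof}

\subsection{Proof of theorem \ref{loewner}}

\begin{proof}
Write $S=\{\theta_1,\dots,\theta_k\}$ and $L=L_S$, and abbreviate the subscript $\theta_i$ to $i$. Since $s=1$, we regard $E_i$ as a vector of $\Hs$. All entries of $L$ are positive, because $d\mu_\theta/d\theta=I_\theta>0$.

\emph{Necessity in part 1.} Take a sequence of designs with $\min_S\eff\to1$. For each design, let $G_{ij}=\langle E_i,E_j\rangle$. By \eqref{contract}, $\nu(\theta_i,\theta_j)=(\theta_j-\theta_i)G_{ij}/G_{ii}$. By \eqref{hcr}, $G_{ij}/G_{ii}\to L_{ij}/L_{ii}$ for all $i,j$. So $G_{ij}>0$ eventually, and
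\[
\frac{G_{ij}}{\sqrt{G_{ii}G_{jj}}}=\Big(\frac{G_{ij}}{G_{ii}}\cdot\frac{G_{ji}}{G_{jj}}\Big)^{1/2}\longrightarrow\frac{L_{ij}}{\sqrt{L_{ii}L_{jj}}}.
\]
The matrices on the left are Gram matrices, so $L$ is positive semi-definite.

\emph{Sufficiency in part 1, and part 2.} Let $\varepsilon\ge0$ be such that $G=L+\varepsilon\Id$ is positive definite. The set $\zeta(M)$ is an interval of positive length. For each $i$, the functions $e^{\theta_1y},\dots,e^{\theta_ky},ye^{\theta_iy}$ are linearly independent on it. Hence there is a smooth function $h_i$, independent of $\varepsilon$, with $P_j(h_i)=0$ for all $j$ and $P_i(h_i\zeta)=1$. Put $\psi_i=\zeta-\mu_i+\varepsilon h_i$. Then
\[
P_j(\psi_i)=(\theta_j-\theta_i)G_{ij},\qquad P_i(\psi_i\zeta)=G_{ii}.
\]
By Thm.~\ref{divthm}, there is a smooth field $W^i$ with $\T_iW^i=-\psi_i$. We claim that $P_j(W^i\zeta)=G_{ij}$. For $j=i$ this is \eqref{ibp}. For $j\ne i$ it follows by integrating $\T_jW^i=-\psi_i+(\theta_j-\theta_i)W^i\zeta$ against $P_j$.

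Take the design $\kappa\equiv1$, $D^l=\sum_i(G^{-1/2})_{li}W^i$ for $1\le l\le k$. Then $\Hs=\R^k$ and $E_j=(P_j(D^l\zeta))_l=G^{1/2}e_j$. Therefore $\Gamma_j=G_{jj}>0$, $W_{E_j}=W^j$, and
\[
\phi_j=\frac{\psi_j}{G_{jj}}=\frac{\zeta-\mu_j+\varepsilon h_j}{I_j+\varepsilon}.
\]
If $L$ is positive semi-definite, letting $\varepsilon\downarrow0$ gives $\eff^*(S)=1$. If $L$ is positive definite, $\varepsilon=0$ gives a design that is efficient on $S$.

\emph{Part 3.} If $\eff^*(J)=1$, then $\eff^*(S)=1$ for all finite $S\subset J$. By part 1 and Thm.~\ref{loewner-classical}, the mean map extends from $J$ to a holomorphic function $h$ on $(\C\setminus\R)\cup J$. This set is connected, so $Z'=hZ$ on it. At a non-real zero of $Z$, the left side vanishes to lower order than the right side. Such a zero exists by Lemma~\ref{zero}, a contradiction.
\end{proof}

\subsection{Two lemmas on invariant designs}

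\begin{lemma}\label{equiv}
Let $\eta=0$, and let $g$ be an isometry with $\zeta\circ g=O\zeta$ for an orthogonal map $O$. Then $\mu_{O\theta}=O\mu_\theta$ and $I_{O\theta}=OI_\theta O^\top$. If the design is invariant under $g$ and nondegenerate at $\theta$, then also
\[
\Gamma_{O\theta}=O\Gamma_\theta O^\top,\qquad\phi_{O\theta}\circ g=O\phi_\theta,\qquad\nu(O\theta,O\theta')=O\nu(\theta,\theta').
\]
\end{lemma}

\begin{proof}
The map $g$ pushes $P_\theta$ forward to $P_{O\theta}$, which gives the first two identities. By the reproducing property,
\begin{equation}\label{field}
W_{E_\theta u}(x)=\sum_lD^l_x\int\kappa(x,y)\,D^l(u\cdot\zeta)(y)\,P_\theta(dy).
\end{equation}
This depends on the design only through $\mathbf K$, so invariance gives $g_*W_{E_\theta u}=W_{E_{O\theta}Ou}$. The remaining identities follow from
\begin{equation}\label{phiW}
u^\top\Gamma_\theta v=P_\theta\big(W_{E_\theta u}(v\cdot\zeta)\big),\qquad u^\top\Gamma_\theta\phi_\theta=-\T_\theta W_{E_\theta u}.\qedhere
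\end{equation}
\end{proof}

\begin{lemma}\label{flat}
Consider either the von Mises--Fisher family with $\theta=te_1$ and $c=e_1$, or the Fisher--Bingham family with $\theta=\theta_\lambda$ and $c=(e_1,0)$.
\begin{enumerate}
\item The vector $c$ is an eigenvector of $I_\theta$. For every reflection-invariant design that is nondegenerate at $\theta$,
\[
c\cdot\phi_\theta=-\T_\theta W_{E_\theta c}\big/\|E_\theta c\|^2.
\]
\item For the design $\mathcal G_\tau$, as $\tau\to0$,
\[
c\cdot\phi_\theta\longrightarrow\phi^0_\theta:=-\T_\theta(\nabla x_1)\big/P_\theta(1-x_1^2),
\]
uniformly on the sphere and uniformly for bounded $t$ or $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case, the reflections in $x_2,\dots,x_N$ fix $\theta$, and their common fixed space is $\R c$. In the second case, all $N$ reflections fix $\theta$, and $\R c$ is the space on which the first acts by $-1$ and the others by $+1$. By Lemma~\ref{equiv}, $I_\theta$ and $\Gamma_\theta$ commute with these reflections, so both preserve $\R c$. Thus $\Gamma_\theta c=\|E_\theta c\|^2c$, and part 1 follows from \eqref{phiW}.

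In both cases $c\cdot\zeta=x_1$. For $\mathcal G_\tau$, formula \eqref{field} reads
\[
W_{E_\theta c}(x)=\frac12\sum_{j\ge2}(x_je_1-x_1e_j)\int y_je^{\tau x\cdot y}P_\theta(dy).
\]
The measure $P_\theta$ is invariant under the orthogonal maps that fix $e_1$. So the integral equals $\tau P_\theta(y_2^2)\,x_j+O(\tau^2)$ in the $C^1$ norm. Also $\sum_{j\ge2}x_j(x_je_1-x_1e_j)=e_1-x_1x=\nabla x_1$. Hence
\[
W_{E_\theta c}=\tfrac\tau2P_\theta(y_2^2)\,\nabla x_1+O(\tau^2)\quad\text{in }C^1.
\]
Part 2 follows, because $\|E_\theta c\|^2=P_\theta(W_{E_\theta c}\,x_1)$, $|\nabla x_1|^2=1-x_1^2$, and $P_\theta(y_2^2)$ is bounded away from zero for bounded $\theta$.
\end{proof}

\subsection{Proof of theorem \ref{vmf}}

\begin{proof}
For $|\theta|=t$, write $\omega=\theta/t$. Then $\mu_\theta=A\omega$ and
\[
I_\theta=A'\omega\omega^\top+(A/t)(\Id-\omega\omega^\top).
\]
We have $z(t)=\prod_k(1+t^2/j_k^2)$, where the $j_k$ are the positive zeros of the Bessel function $J_{N/2-1}$ \cite[\S15.41]{Watson}. So $A/t=\sum_k2/(t^2+j_k^2)$ is strictly decreasing, with negative derivative, and $A>tA'$.

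\emph{Part 1.} Let
\[
\sigma=\min\big\{\|E_{\theta'}h\|:\ |\theta'|=t,\ h\cdot\theta'=t\big\}.
\]
The matrix $\Gamma_{\theta'}$ is continuous and positive definite on the sphere, so the minimum is positive and is attained at some $(\theta',h)$. Put $\omega'=\theta'/t$. The line through $\theta'$ with direction $h$ meets the sphere again at $\theta=\theta'-2th/|h|^2\neq\theta'$. Put $w=1-\omega\cdot\omega'\in(0,2]$. Since $\omega'\cdot h=1$ and $\omega'\cdot(\theta'-\theta)=tw$, we have $\theta'-\theta=twh$.

Let $\nu=\nu(\theta,\theta')$. By the definition of $\sigma$ and by \eqref{contract},
\[
\sigma\,|\omega\cdot\nu|\le\|E_\theta\nu\|\le tw\,\|E_{\theta'}h\|=tw\,\sigma .
\]
Hence $|\omega\cdot\nu|\le tw$. On the other hand, $\omega^\top I_\theta^{-1}(\mu_{\theta'}-\mu_\theta)=-Aw/A'$. So \eqref{hcr} gives
\begin{equation}\label{vmfstep}
(A/A'-t)^2w^2\le\chi(\theta,\theta')\;\omega^\top(\Sigma_\theta-I_\theta^{-1})\omega .
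\end{equation}

We have $|2\theta'-\theta|^2=t^2(1+4w)$. The components of $\mu_{\theta'}-\mu_\theta$ parallel and orthogonal to $\omega$ have squared lengths $A^2w^2$ and $A^2(2w-w^2)$. Therefore
\[
\chi(\theta,\theta')=\frac{z(t\sqrt{1+4w})}{z(t)}-1-2tAw-\Big(\frac{A^2}{A'}-tA\Big)w^2 .
\]
The function $z$ is an entire power series in $t^2$ with positive coefficients. So the first term is a power series in $w$ with positive coefficients, and it begins with $1+2tAw$. It follows that $\chi/w^2$ increases with $w$. Its value at $w=2$ is $\chi_0/4$, where
\[
\chi_0=z(3t)/z(t)-1-4A^2/A'.
\]
Here $\chi_0>0$, because $e^{-2tx_1}$ is not an affine function on the sphere. Since $\omega^\top I_\theta^{-1}\omega=1/A'$, \eqref{vmfstep} yields
\[
\frac1{\eff(\theta;\theta)}-1\ge\frac{4(A-tA')^2}{A'\chi_0}>0 .
\]

\emph{Part 2.} By Lemma~\ref{equiv} we may take $\theta=te_1$. Put $b=P_\theta(1-x_1^2)$ and
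\[
\psi=-\T_\theta(\nabla x_1)=(N-1)x_1-t(1-x_1^2).
\]
Using \eqref{ibp} with $W=\nabla x_1$ and the test functions $1$, $x_1$ and $\psi$ in turn, we get
\begin{gather*}
tb=(N-1)A,\qquad tP_\theta\big(x_1(1-x_1^2)\big)=N-1-Nb,\\
P_\theta(\psi^2)=P_\theta\big((1-x_1^2)(N-1+2tx_1)\big)=2(N-1)-(N+1)b .
\end{gather*}
By Lemma~\ref{flat}, the efficiency tends to $b^2/(A'P_\theta(\psi^2))=\underline e_N(t)$.

\emph{Part 3.} Put $q=1/(N(N+2))$. The moments of $x_1$ give $A=\frac tN(1-qt^2+O(t^4))$. Using $z(3t)/z(t)=\exp\int_t^{3t}A$, we find
\begin{gather*}
A-tA'=\frac{2q}Nt^3+O(t^5),\qquad A'\chi_0=\frac{8q(N-1)}{N^2}t^4+O(t^6),\\
2t-(N+1)A=\frac tN\big(N-1+(N+1)qt^2+O(t^4)\big).
\end{gather*}
Substituting into \eqref{bounds} gives $1-2qt^2/(N-1)+O(t^4)$ for both functions.
\end{proof}

\subsection{Proof of theorem \ref{stiefel}}

\begin{proof}
Write $F=tc$, where $c=ab^\top$ for unit vectors $a,b$. Under the uniform distribution, $Xb$ is uniform on $\mathbb S^{N-1}$, so $Z(tc)/Z(0)=z(t)$.

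The maps $X\mapsto(2aa^\top-\Id)X$ and $X\mapsto X(2bb^\top-\Id)$ fix $\pm F$, and their common fixed space is $\R c$. By Lemma~\ref{equiv}, $\mu_{\pm F}=\pm Ac$, $I_Fc=A'c$, and $\nu(F,-F)=\nu_0c$ for a real number $\nu_0$. The map $X\mapsto-X$ gives $\Gamma_{-F}=\Gamma_F$, so \eqref{contract} shows that $|\nu_0|\le2t$. Also $\chi(F,-F)=\chi_0$. By \eqref{hcr},
\[
4(A/A'-t)^2\le\chi_0\;c^\top(\Sigma_F-I_F^{-1})c .
\]
Since $c^\top I_F^{-1}c=1/A'$, this is the stated bound.
\end{proof}

\subsection{Proof of theorem \ref{fb}}

\begin{proof}
Abbreviate the subscript $\theta_\lambda$ to $\lambda$. Put
\[
k=\tfrac{N-1}2,\qquad Y=1-|x_1|,\qquad\varsigma=\sgn x_1,
\]
so that $x_1=\varsigma(1-Y)$. Under $P_\lambda$, the density of $Y$ on $(0,1)$ is proportional to $e^{-\lambda y(2-y)}(y(2-y))^{k-1}$. By dominated convergence, as $\lambda\to\infty$, all moments of $2\lambda Y$ converge to those of the Gamma distribution with shape $k$ and scale one. In particular,
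\begin{equation}\label{moments}
P_\lambda(Y^j)=O(\lambda^{-j})\ \text{ for each }j\ge1,\qquad\operatorname{Var}_\lambda(Y)\sim\frac k{4\lambda^2},\qquad P_\lambda(x_1^2)\to1 .
\end{equation}
Put $\varphi_\lambda=c\cdot\phi_\lambda$ and $f_\lambda=E_\lambda c$, and let $\|\varphi_\lambda\|$ be the norm in $L^2(P_\lambda)$. By Lemma~\ref{flat},
\begin{equation}\label{efffb}
\eff(\theta_\lambda;c)=\frac1{P_\lambda(x_1^2)\,\|\varphi_\lambda\|^2}.
\end{equation}

\emph{Part 1.} For $d\in\R$, let $g_d(y)=\int_0^ye^{d(v^2-1)}dv$ and $a(d)=g_d(1)$. By Lemma~\ref{flat} and \eqref{ibp},
\[
\langle f_\lambda,f_{\lambda+d}\rangle=P_{\lambda+d}(W_{f_\lambda}x_1)
=\frac{e^dZ(\theta_\lambda)}{Z(\theta_{\lambda+d})}P_\lambda\big(W_{f_\lambda}[g_d(x_1)]\big)
=\frac{e^dZ(\theta_\lambda)}{Z(\theta_{\lambda+d})}\|f_\lambda\|^2P_\lambda\big(\varphi_\lambda g_d(x_1)\big).
\]
Multiply this by the same identity with $\lambda$ and $\lambda+d$ exchanged. The normalizing factors cancel, and the Cauchy--Schwarz inequality in $\Hs$ gives
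\begin{equation}\label{product}
0\le P_\lambda\big(\varphi_\lambda g_d(x_1)\big)\cdot P_{\lambda+d}\big(\varphi_{\lambda+d}\,g_{-d}(x_1)\big)\le1 .
\end{equation}

Fix $\delta\in(0,1/4)$. We have $a(d)\sim1/(2d)$ as $d\to\infty$, and $a(-d)\ge\max\{1,e^{3d/4}/2\}$ for $d>0$. Choose $H$ so large that
\[
a(H)-a(2H)\ge\frac1{5H}\qquad\text{and}\qquad\frac{\delta^2e^{3H/4}}{20H}\ge2 .
\]
Suppose that a design satisfies
\begin{equation}\label{toogood}
\|\varphi_\ell\|\le(1-2\delta)\frac{2\lambda}{\sqrt k}\qquad\text{for all }\ell\in\{\lambda,\lambda+H,\lambda+2H\}.
\end{equation}
We derive a contradiction for large $\lambda$. All error terms below depend only on $N$, $\delta$ and $H$, and not on the design.

Put $q_\ell=P_\ell(\varphi_\ell\varsigma)$. By \eqref{unit},
\[
1=P_\ell(\varphi_\ell x_1)=q_\ell\big(1-P_\ell(Y)\big)-P_\ell\big(\varphi_\ell\,\varsigma\,(Y-P_\ell(Y))\big).
\]
By \eqref{moments} and \eqref{toogood}, the last term is at most $1-2\delta+o(1)$ in absolute value. Hence $\delta\le q_\ell\le2$ for large $\lambda$.

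The function $g_d$ is odd and $g_d'(1)=1$. So $g_d(x_1)=x_1+(a(d)-1)\varsigma+O(Y^2)$ for $|d|\le2H$. The $L^2$ norm of $Y^2$ is $O(\lambda^{-2})$, and therefore
\begin{equation}\label{factor}
P_\ell\big(\varphi_\ell g_d(x_1)\big)=1+q_\ell\big(a(d)-1\big)+O(1/\lambda).
\end{equation}
The values of $1+q_\lambda(a(d)-1)$ at $d=H$ and $d=2H$ differ by at least $\delta/(5H)$. For one of these two values of $d$, we thus have
\[
\big|1+q_\lambda(a(d)-1)\big|\ge\frac\delta{10H}.
\]
For the same $d$,
\[
1+q_{\lambda+d}\big(a(-d)-1\big)\ge\delta\,a(-d)\ge\frac\delta2e^{3H/4}.
\]
Both expressions are bounded in terms of $H$. By \eqref{factor}, the product in \eqref{product} has absolute value at least $2-O(1/\lambda)$. This is a contradiction for large $\lambda$.

So \eqref{toogood} fails, and $\|\varphi_\ell\|^2>(1-2\delta)^2\,8\lambda^2/(N-1)$ at one of the three points. Part 1 follows from \eqref{moments} and \eqref{efffb} on taking $\delta$ small.

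\emph{Part 2.} The upper bound is part 1 with $\lambda=\rho-2H$. For the lower bound, we use $\mathcal G_\tau$ with $\tau\to0$. By Lemma~\ref{flat}, the reciprocal of the efficiency converges, uniformly on $[0,\rho]$, to the continuous function $v(\lambda)=P_\lambda(x_1^2)\|\phi^0_\lambda\|^2$. Put $G=\lambda(1-x_1^2)=\lambda Y(2-Y)$. For $\lambda>0$,
\[
\phi^0_\lambda=\frac{(N-1)x_1-2\lambda x_1(1-x_1^2)}{P_\lambda(1-x_1^2)}=\frac{2\lambda x_1(k-G)}{P_\lambda(G)}.
\]
The moments of $G$ have the same Gamma limits as those of $2\lambda Y$. Hence $v(\lambda)\sim4\lambda^2/k=8\lambda^2/(N-1)$, and $\max_{[0,\rho]}v\sim8\rho^2/(N-1)$.

\emph{Part 3.} Given a design, label $\{\theta,\theta'\}=\{-1,1\}$ so that $\|E_{\theta'}\|\le\|E_\theta\|$. By \eqref{contract}, $|\nu(\theta,\theta')|\le2$. The density of $P_\theta$ with respect to the Watson distribution is at most $e^2$, so $P_\theta(Y^2)=O(\lambda^{-2})$ by \eqref{moments}. As $\lambda\to\infty$, the law of $x_1$ tends to the law on $\{\pm1\}$ with weights proportional to $e^{\pm\theta}$. Hence
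\[
I_\theta\to\cosh^{-2}(1),\qquad|\mu_{\theta'}-\mu_\theta|/I_\theta\to\sinh2>2 .
\]
The ratio $p_{\theta'}/p_\theta=e^{-2\theta x_1}$ differs from the affine function $\cosh2-\theta x_1\sinh2$ by $O(Y)$. So $\chi(\theta,\theta')=O(\lambda^{-2})$. By \eqref{hcr}, $\Sigma_\theta$ is at least a constant multiple of $\lambda^2$ for large $\lambda$, with constants that depend only on $N$. Since $I_\theta^{-1}$ is bounded, this proves the bound for large $\lambda$. Enlarging $C_N$ covers all $\lambda\ge1$.
\end{proof}

\end{document}
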